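# Two-Step Trust-Region Algorithms with Truncated Conjugate Gradients: When the Second Step Slows Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-step trust-region algorithm for minimizing $f(x,u)$ follows each classical step with a cheap update of $u$ that decreases $f$. We ask when this extra decrease makes the algorithm slower. We assume exact Hessians, first steps computed by unpreconditioned truncated conjugate gradients with a fixed relative tolerance $\eta$, and exact minimization in $u$, in which $f$ is strongly convex. Let $\tau$ bound $\|\nabla^2_{xu}f\,(\nabla^2_{uu}f)^{-1}\|$, and put $\theta=\eta\sqrt{1+\tau^2}$.

For functions bounded below with Lipschitz gradient and Hessian, in fixed dimensions $\dim x\ge3$ and $\dim u\ge2$, there is a sharp threshold. If $\theta<1$, the worst-case number of iterations needed to reach gradient norm $\epsilon$ has order $\epsilon^{-3/2}$ up to a logarithm, as it does without the second step. If $\theta\ge1$, it has order $\epsilon^{-2}$. The worst local linear rate is $\theta$ in the first case and is arbitrarily close to one in the second.

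We also show that updating the slack variables of sufficiently steep, inactive linear constraints raises the iteration count from $O(\log(1/\mu))$ to order $1/\mu$, where $\mu$ is the penalty parameter. A small change in the inner stopping test removes all three losses.

**Keywords.** Trust regions, two-step algorithms, truncated conjugate gradients, inexact Newton methods, worst-case complexity, slack variables, minimax problems.

**AMS subject classifications.** 49M15, 65K05, 90C30, 90C60

## 1 Introduction

Slack variables, and the artificial variable of a minimax problem, enter an augmented Lagrangian in a known quadratic form. They can therefore be reset to their optimal values without evaluating the problem functions again. Conn, Vicente, and Visweswariah [4] built such resets into greedy and conservative two-step trust-region algorithms. They proved global convergence, and they showed that a second Newton step in some of the variables preserves the quadratic rate of Newton's method.

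Later theory gives similar assurances. Global convergence with general second steps is treated in [3], Section 10.4.1, and by Absil and Gallivan [1]. Shearer and Gilbert [14] relate exact second steps to variable elimination.

The experiments are less uniform. The second step usually helps in [4], but on the problem MAKELA3 it raises the iteration count from 66 to 2816. Section 6.3 of that paper attributes such failures to ill-conditioning, and reduces them with a tighter conjugate-gradient tolerance and a larger penalty parameter. This suggests a question that does not seem to have been studied: *for which inner tolerances can an exact, cost-free second step slow the algorithm down, and by how much?*

We answer it for the problem

$$\text{minimize}\quad f(y),\qquad y=(x,u)\in\mathbb R^n\times\mathbb R^m,\tag{1}$$

where $f$ is twice continuously differentiable. Throughout, $p=n+m$, norms are Euclidean, and Hessians and arithmetic are exact. The first step is computed by unpreconditioned truncated conjugate gradients with a fixed relative tolerance $\eta\in(0,1)$. We say that $f$ has *slope at most* $\tau$ if $\nabla^2_{uu}f$ is uniformly positive definite and

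$$\|\nabla^2_{xu}f(y)\,\nabla^2_{uu}f(y)^{-1}\|\le\tau\quad\text{for all }y.\tag{2}$$

The minimizer of $f(x,\cdot)$ is then a $\tau$-Lipschitz function of $x$.

Minimizing in $u$ decreases $f$, but it can multiply the gradient norm by $\sqrt{1+\tau^2}$. The next inner solve may then pass its residual test merely by undoing this increase. We prove that this changes the worst-case complexity exponent from $3/2$ to $2$ exactly when

$$\eta\sqrt{1+\tau^2}\ \ge\ 1.\tag{3}$$

The result holds for fixed $n\ge3$ and $m\ge2$, and for functions bounded below with Lipschitz gradient and Hessian (Theorem 3.2). Its main ingredient is an explicit matrix of order five on which the two steps send the gradient around a cycle. The same construction gives the worst local rate at a nondegenerate minimizer (Theorem 4.1). Measuring the residual against the smallest gradient norm seen so far restores the exponent $3/2$ for arbitrary descent second steps.

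Several related facts are known. Nash and Sofer [12] pointed out that a small residual need not indicate a good truncated Newton direction. Residual growth after an elimination step has been observed in nonlinear preconditioning; see Gong and Cai [7]. The usual bound for trust-region methods is $O(\epsilon^{-2})$, and modified one-step methods attain $O(\epsilon^{-3/2})$; see [5], [9], and [15]. Our upper bounds combine classical conjugate-gradient identities [10] with a counting device used for regularized Newton methods [8], [11]. The one-step bound serves only as a benchmark. To our knowledge, the threshold (3) and the lower bounds caused by the second step are new.

Section 2 states the algorithms. Their global complexity is determined in Section 3, and the local rate in Section 4. Section 5 treats slack and minimax variables, and Section 6 returns to MAKELA3. Section 7 gives conclusions and limitations.

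## 2 Two-step trust-region algorithms with truncated conjugate gradients

Write $g_k=\nabla f(y_k)$ and $H_k=\nabla^2f(y_k)$. The model at $y_k$ is

$$m_k(y_k+s)=f(y_k)+g_k^\top s+\tfrac12s^\top H_ks .$$

It is approximately minimized in the trust region by the method of Steihaug [16] and Toint [17].

**Algorithm 2.1 (Truncated conjugate gradients)**

1. Given $g$, a symmetric $H$, a radius $\Delta>0$, and a tolerance $\xi\in(0,\|g\|)$, set $s_0=0$, $r_0=g$, and $d_0=-g$.
2. For $i=0,1,\ldots$ do
   - (a) If $d_i^\top Hd_i>0$, set $a_i=\|r_i\|^2/d_i^\top Hd_i$.
   - (b) If $d_i^\top Hd_i\le0$ or $\|s_i+a_id_i\|\ge\Delta$, return the point $s_i+td_i$, $t>0$, of norm $\Delta$.
   - (c) Set $s_{i+1}=s_i+a_id_i$ and $r_{i+1}=g+Hs_{i+1}$. If $\|r_{i+1}\|\le\xi$, return $s_{i+1}$.
   - (d) Set $d_{i+1}=-r_{i+1}+(\|r_{i+1}\|^2/\|r_i\|^2)\,d_i$.

A step returned in (c) is called *interior*. We use the following standard properties [10], [16], which hold as long as the preceding curvatures are positive. The residuals are mutually orthogonal, and $r_i^\top d_i=-\|r_i\|^2$. Moreover, $r_i$ is the unique vector of $g+H\mathcal K_i$ orthogonal to $\mathcal K_i=\operatorname{span}\{g,\ldots,H^{i-1}g\}$.

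The next algorithm contains both versions proposed in [4]. Every trial step counts as an iteration, and the growth of the radius is limited by a factor $\Gamma$.

**Algorithm 2.2 (Two-step trust-region algorithm)**

1. Choose $y_0$, $\Delta_0>0$, $\alpha,\gamma,\eta\in(0,1)$, and $\Gamma\ge1$. Set $k=0$.
2. Set $\nu_k=\|g_k\|$. Compute $\bar s_k$ by Algorithm 2.1 with data $g_k$, $H_k$, $\Delta_k$, and $\xi_k=\eta\nu_k$. Put $\bar y_k=y_k+\bar s_k$ and $P_k=m_k(y_k)-m_k(\bar y_k)$.
3. Find $\hat y_k$ with $f(\hat y_k)\le f(\bar y_k)$.
4. Compute
$$\rho_k=\frac{f(y_k)-f(\hat y_k)}{P_k+f(\bar y_k)-f(\hat y_k)}\ \ \text{(greedy)}\qquad\text{or}\qquad\rho_k=\frac{f(y_k)-f(\bar y_k)}{P_k}\ \ \text{(conservative)}.$$
5. If $\rho_k>\alpha$, the iteration is successful: set $y_{k+1}=\hat y_k$ and choose $\Delta_{k+1}\in[\Delta_k,\Gamma\Delta_k]$. If not, set $y_{k+1}=y_k$ and $\Delta_{k+1}=\gamma\Delta_k$.
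6. Replace $k$ by $k+1$ and return to Step 2.

The choice $\hat y_k=\bar y_k$ gives the *one-step algorithm*. The second step is *exact* if $\hat y_k$ is obtained from $\bar y_k$ by minimizing $f$ in $u$.

The safeguard that we propose changes only the reference value $\nu_k$.

**Algorithm 2.3 (Two-step trust-region algorithm – Safeguarded)**

Proceed as in Algorithm 2.2, but with $\nu_0=\|g_0\|$ and

$$\nu_{k+1}=\min\{\nu_k,\ \|\nabla f(\bar y_k)\|,\ \|g_{k+1}\|\}\tag{4}$$

after a successful iteration. After an unsuccessful one, set $\nu_{k+1}=\nu_k$.

For slack and minimax updates, $\bar y_k$ and $\hat y_k$ have the same $x$-component. The extra gradient in (4) then needs no additional evaluation of the problem functions or their derivatives.

For both algorithms, $N(\epsilon)$ denotes the first $k$ with $\nu_k\le\epsilon$. By then a point with gradient norm at most $\epsilon$ has been found. All statements below hold for both ratios and for every admissible choice of the radii.

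## 3 Global complexity of the two-step trust-region algorithms

We begin with one estimate for each of the two steps.

**Proposition 3.1** *The step $s$ returned by Algorithm 2.1 satisfies*

$$-g^\top s-\tfrac12s^\top Hs\ \ge\ \frac{\xi\,\|s\|}{2\sqrt p}.\tag{5}$$

**Proof:** Write $s=\sum_{i=0}^jt_id_i$, where $t_i>0$, and $t_i\le a_i$ whenever $d_i^\top Hd_i>0$. The residuals $r_0,\ldots,r_j$ are orthogonal and have norms larger than $\xi$. In particular, $j<p$. The recurrence for the directions gives $d_i=-\|r_i\|^2\sum_{l\le i}r_l/\|r_l\|^2$, so $\|d_i\|\le\sqrt p\,\|r_i\|^2/\xi$. On the $i$-th segment the model therefore decreases by

$$t_i\|r_i\|^2-\tfrac12t_i^2d_i^\top Hd_i\ \ge\ \tfrac12t_i\|r_i\|^2\ \ge\ \frac{\xi\,\|t_id_i\|}{2\sqrt p}.$$

Summing over $i$ proves (5). □

**Proposition 3.2** *If $f$ has slope at most $\tau$ and the second step is exact, then*

$$\|\nabla f(\hat y_k)\|\le\sqrt{1+\tau^2}\,\|\nabla f(\bar y_k)\|.$$

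**Proof:** Fix $x$ at its value in $\bar y_k$, and put $v=\nabla_uf(\bar y_k)$. By strong convexity, $u\mapsto\nabla_uf(x,u)$ is a $C^1$ diffeomorphism of $\mathbb R^m$. Define $u(t)$ by $\nabla_uf(x,u(t))=(1-t)v$ for $0\le t\le1$. This path joins $\bar y_k$ to $\hat y_k$, and along it

$$\tfrac{d}{dt}\nabla_xf=-\nabla^2_{xu}f\,(\nabla^2_{uu}f)^{-1}v .$$

Hence $\|\nabla f(\hat y_k)\|\le\|\nabla_xf(\bar y_k)\|+\tau\|v\|$. The Cauchy–Schwarz inequality completes the proof. □

These estimates yield the upper bounds.

**Theorem 3.1** *Suppose that $f(y_0)-\inf f\le D$, and that $\nabla^2f$ is $M$-Lipschitz on a convex set containing all $y_k$ and $\bar y_k$. For $0<\epsilon\le M\Delta_0^2$, put*

$$E=D\sqrt M\,\epsilon^{-3/2},\qquad R=1+\log(M\Delta_0^2/\epsilon).$$

*(a) If $\|H_k\|\le L$ for all $k$, then Algorithm 2.2 satisfies $N(\epsilon)\le C(DL\epsilon^{-2}+E+R)$.*

*(b) If $\|g_k\|\le G$ and $\|\nabla f(\hat y_k)\|\le\kappa\|\nabla f(\bar y_k)\|$ for all $k$, where $0<\kappa\eta<1$, then Algorithm 2.2 satisfies*

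$$N(\epsilon)\le C\big((1+E)\log(2+G/\epsilon)+R\big).$$

*(c) Algorithm 2.3 satisfies, with no further condition on the second steps,*

$$N(\epsilon)\le C\big(E+\log(2+\|g_0\|/\epsilon)+R\big).$$

*Here $C$ depends only on $\alpha,\gamma,\Gamma,\eta,p$ and, in (b), on $\kappa$.*

**Proof:** Consider the first $K$ iterations, for any finite $K\le N(\epsilon)$. Let $S$ of them be successful and $U$ unsuccessful. In all of them $\nu_k>\epsilon$, so (5) gives

$$P_k\ge\frac{\eta\epsilon\|\bar s_k\|}{2\sqrt p}.\tag{6}$$

With either ratio, a successful iteration decreases $f$ by at least $\alpha P_k$, and the inequality $f(y_k)-f(\bar y_k)>\alpha P_k$ implies success. By Taylor's theorem, an unsuccessful iteration therefore has $(1-\alpha)P_k\le M\|\bar s_k\|^3/6$. Together with (6), this gives $\Delta_k^2\ge3(1-\alpha)\eta\epsilon/(\sqrt p\,M)$ at such an iteration. Consequently, for all $k\le K$,

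$$\Delta_k\ge C_1\sqrt{\epsilon/M},\qquad C_1=\min\big\{1,\ \gamma\,(3(1-\alpha)\eta/\sqrt p)^{1/2}\big\}.\tag{7}$$

Since $\Delta_K\le\Delta_0\Gamma^S\gamma^U$, we obtain $U\le C(S+R)$. It remains to bound $S$.

For (a), the first segment of Algorithm 2.1 ends at the Cauchy point. Thus $P_k\ge\frac12\epsilon\min\{\Delta_k,\epsilon/L\}$, and (7) gives $S\le C(E+DL\epsilon^{-2})$.

We treat (b) and (c) together, setting $\kappa=1$ in (c). In both cases $\nu_{k+1}\le\kappa\|\nabla f(\bar y_k)\|$ after a successful iteration. Let

$$\delta=\min\big\{C_1,\ \sqrt{(1-\kappa\eta)/\kappa}\,\big\}\sqrt{\epsilon/M}.$$

Call a successful iteration *long* if $\|\bar s_k\|\ge\delta$, and *short* otherwise. By (6), there are at most $2\sqrt p\,D/(\alpha\eta\epsilon\delta)\le CE$ long iterations. By (7), the first step of a short iteration is interior. Hence

$$\nu_{k+1}\le\kappa\big(\eta\nu_k+\tfrac12M\delta^2\big)\le\tfrac12(1+\kappa\eta)\,\nu_k.\tag{8}$$

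Unsuccessful iterations leave $\nu_k$ unchanged. In case (b), inequality (8) shows that any stretch without a long iteration contains at most $C\log(2+G/\epsilon)$ short ones. In case (c), $\nu_k$ never increases, so the whole run contains at most $C\log(2+\|g_0\|/\epsilon)$ short ones. □

**Remark 3.1** Part (b) with $\kappa=1$ covers the one-step algorithm. This is compatible with the examples of Cartis, Gould, and Toint [2] that need nearly $\epsilon^{-2}$ Newton iterations. Those examples use exact Newton steps, whereas Algorithm 2.1 stops at the first acceptable residual.

For exact second steps, part (b) applies when $\eta\sqrt{1+\tau^2}<1$. To show that this condition is sharp, we need conjugate gradients to return, at every outer iteration, a residual that the second step amplifies by the full factor $\sqrt{1+\tau^2}$.

For a quadratic with Hessian $H$, the exact second step changes a gradient $r=(r_x,r_u)$ into

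$$\Pi r=(r_x-Tr_u,\ 0),\qquad T=H_{xu}H_{uu}^{-1}.\tag{9}$$

**Proposition 3.3** *Let $n=3$, $m=2$, $\tau>0$, and $\theta=\eta\sqrt{1+\tau^2}\le1$. There is a positive semi-definite $H$, with $H_{uu}$ positive definite and $\|T\|=\tau$, and there are vectors $v_0,v_1$ of norm $\sqrt2$ with zero $u$-components, such that the following hold.*

*(i) For $i=0,1$ and all large $\Delta$, Algorithm 2.1 with $g=v_i$ and $\xi=\eta\|v_i\|$ returns an interior step after two iterations. Its residual $r$ satisfies*

$$\|r\|=\eta\|v_i\|,\qquad\Pi r=\theta\,v_{1-i}.$$

*(ii) If $\theta<1$, then $H$ is positive definite. If $\theta=1$, its kernel is spanned by a vector $w$ with $\|w_x\|=1$ and $v_0^\top w<0$.*

**Proof:** Put $\omega=1/(1+\tau^2)$. For a large number $K$, let $\beta_\pm$ be the larger root of $\beta\pm\theta/\beta=K$. Then $\beta_+<\beta_-$, and $\beta_\pm=K+o(1)$ as $K\to\infty$. Define

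$$F_\pm=\omega\beta_\pm,\qquad h_\pm=F_\pm\pm\theta/\beta_\pm=K-\tau^2F_\pm .$$

For large $K$ we have $h_+>h_->0$. Define further

$$\sigma=\frac{1+\theta}{h_-},\qquad a_\pm=\sigma+\tau^2F_\pm,\qquad b_\pm=(\sigma h_\pm-1\pm\theta)^{1/2}.$$

Thus $b_-=0$ and $b_+>0$. These choices give

$$a_\pm+h_\pm=K+\sigma,\qquad F_\pm(F_\pm-h_\pm)=\mp\theta\omega.\tag{10}$$

Let $H=\operatorname{diag}(H_+,H_-)$, where

$$H_\pm=\begin{pmatrix}F_\pm&\tau F_\pm&0\\ \tau F_\pm&a_\pm&b_\pm\\ 0&b_\pm&h_\pm\end{pmatrix}.$$

In each block the first coordinate belongs to $u$ and the other two belong to $x$. Each block of $T$ is then $(\tau,0)^\top$, so $\|T\|=\tau$. With $e=(0,1,0)^\top$, set $v_0=(e,e)$ and $v_1=(e,-e)$. Since $b_-=0$, the last coordinate of $H_-$ is decoupled and vanishes in all the vectors below. Deleting it gives $n=3$ and $m=2$.

We first prove (ii). The Schur complement of $F_\pm$ in $H_\pm$ is

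$$\begin{pmatrix}\sigma&b_\pm\\ b_\pm&h_\pm\end{pmatrix},$$

which has positive diagonal and determinant $1\mp\theta$. So $H$ is positive semi-definite, and it is positive definite if $\theta<1$. If $\theta=1$, its kernel is spanned by the vector with first block $(-\tau h_+,h_+,-b_+)^\top$ and second block zero. The inner product of this vector with $v_0$ is $h_+\ne0$, so a multiple of it serves as $w$.

For (i), let $q(t)=1-(K+\sigma)t+t^2$. Omitting the subscripts on the entries and using (10), we find

$$q(H_\pm)e=e+\big(H_\pm-(a+h)I\big)\begin{pmatrix}\tau F\\ a\\ b\end{pmatrix}=\begin{pmatrix}\tau F(F-h)\\ 1+\tau^2F^2-ah+b^2\\ 0\end{pmatrix}=\pm\theta\omega\begin{pmatrix}-\tau\\ 1\\ 0\end{pmatrix}.\tag{11}$$

Here the middle entry equals $\tau^2F(F-h)\pm\theta=\pm\theta(1-\tau^2\omega)=\pm\theta\omega$. The vector $r=q(H)v_0$ therefore satisfies

$$r^\top v_0=\theta\omega(1-1)=0,\qquad r^\top Hv_0=\theta\omega\big[(a_+-\tau^2F_+)-(a_--\tau^2F_-)\big]=0 .$$

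The vectors $e$ and $H_-e$ are independent, and every vector in the kernel of $H$ has zero second block. Hence $\mathcal K_2=\operatorname{span}\{v_0,Hv_0\}$ has dimension two and $H$ is positive definite on it. It follows that $r$ is the second conjugate-gradient residual. By (11),

$$\|r\|=\theta\sqrt\omega\,\|v_0\|=\eta\|v_0\|,\qquad\Pi r=\theta\omega(1+\tau^2)v_1=\theta v_1 .$$

We must also check that Algorithm 2.1 does not stop earlier. The first residual is $r_1=v_0-2Hv_0/(a_++a_-)$. Its two $u$-components are $-2\tau F_\pm/(a_++a_-)$, and both tend to $-1/\tau$ as $K\to\infty$. Since $1/\tau>1/\sqrt{1+\tau^2}\ge\eta$, we can fix $K$ so large that $\|r_1\|>\eta\|v_0\|$.

Finally, $\operatorname{diag}(I,-I)$ is orthogonal, commutes with $H$ and $\Pi$, and exchanges $v_0$ and $v_1$. This proves (i) for $v_1$ as well. □

We can now state the main result. Let $\mathcal F$ be the class of pairs $(f,y_0)$ for which $f$ has slope at most $\tau$, $\|\nabla^2f\|\le L$ everywhere, $\nabla^2f$ is $M$-Lipschitz, and $f(y_0)-\inf f\le D$.

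**Theorem 3.2** *Fix $n\ge3$, $m\ge2$, $\tau\ge0$, positive $L,M,D$, and the parameters of the algorithm. Let $W(\epsilon)$ be the supremum of $N(\epsilon)$ over $\mathcal F$ for Algorithm 2.2 with exact second steps. There are positive constants $C_2,C_3$ such that, for all small $\epsilon$,*

$$C_2\,\epsilon^{-3/2}\le W(\epsilon)\le C_3\,\epsilon^{-3/2}\log(1/\epsilon)\qquad\text{if }\ \eta\sqrt{1+\tau^2}<1,\tag{12}$$

$$C_2\,\epsilon^{-2}\le W(\epsilon)\le C_3\,\epsilon^{-2}\qquad\text{if }\ \eta\sqrt{1+\tau^2}\ge1.\tag{13}$$

*The lower bound in (13) is attained on convex functions. For every $\tau$, the worst case of the one-step algorithm obeys the bounds in (12), and that of Algorithm 2.3 with exact second steps has order $\epsilon^{-3/2}$.*

**Proof:** The values $f(y_k)$ do not increase, so $\|g_k\|^2\le2LD$. All the upper bounds now follow from Theorem 3.1 and Proposition 3.2.

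For the lower bounds, multiplying $f$ and $\epsilon$ by the same positive constant changes neither the slope nor the iterates. It is therefore enough to give examples for which $L$, $M$, and $D$ are bounded independently of $\epsilon\le1$. Each unused variable $t$ is given the term $t^2/2$, and we start at $y_0=0$. Let $\psi$ be the $C^2$ function that vanishes for $t\le0$ and has $\psi''(t)=\min\{t,1\}$ for $t\ge0$. For each fixed $B>0$,

$$-B\epsilon t+\psi(t-1/\epsilon)\ \ge\ -B+\inf_{t'\ge0}\{\psi(t')-Bt'\}\ >\ -\infty,\tag{14}$$

uniformly in $t$ and $\epsilon\le1$.

Suppose that (3) holds. Apply Proposition 3.3 with the slope $\tau_0=\sqrt{\eta^{-2}-1}\le\tau$, for which $\theta=1$. Define

$$f(y)=\frac\epsilon\eta\,v_0^\top y+\frac12y^\top Hy+\psi(w_x^\top x-1/\epsilon).$$

This function is convex. Its last term depends only on $x$, so its slope is $\tau_0$. Its Hessian is $1$-Lipschitz and has norm at most $\|H\|+1$.

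To bound $f$ below, write $y=tw+y'$ with $t=w_x^\top x$. Then $y'$ lies in a fixed hyperplane complementary to the kernel of $H$, on which $H$ is positive definite. Moreover,

$$f(y)=\Big[\frac\epsilon\eta\,v_0^\top y'+\frac12y'^\top Hy'\Big]+\Big[-\frac{|v_0^\top w|}{\eta}\,\epsilon t+\psi(t-1/\epsilon)\Big].$$

Both brackets are bounded below uniformly in $\epsilon$, the second by (14).

On the half-space $w_x^\top x\le1/\epsilon$ the function is quadratic. As long as the trial points stay there, every ratio equals one and $\Delta_k\ge\Delta_0$. For small $\epsilon$, Proposition 3.3 and induction then give

$$g_k=\frac\epsilon\eta\,v_{k\bmod2},\qquad\|\nabla f(\bar y_k)\|=\sqrt2\,\epsilon,\qquad\|\bar s_k\|\le C_4\epsilon,$$

with $C_4$ independent of $\epsilon$. The second step does not move $x$, so these relations persist for at least $\lfloor1/(C_4\epsilon^2)\rfloor$ iterations. This proves the lower bound in (13). It would hold even if the points $\bar y_k$ were also tested for termination.

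The lower bounds of order $\epsilon^{-3/2}$ come from a one-dimensional example in the manner of [2]. In the first coordinate $t$ of $x$, take

$$f(t)=-2\epsilon t+\frac{\epsilon^{3/2}}{2\pi^2}\Big(1-\cos\frac{2\pi t}{\sqrt\epsilon}\Big)+\psi(t-1/\epsilon).$$

The slope is zero, and $L$, $M$, and $D$ are uniformly bounded. At $t=k\sqrt\epsilon\le1/\epsilon$ we have $f'=-2\epsilon$ and $f''=2\sqrt\epsilon$. For small $\epsilon$, each of the three algorithms thus takes the step $\sqrt\epsilon$, with a zero second step and ratio $2$. This continues for at least $\lfloor\epsilon^{-3/2}\rfloor$ iterations. □

## 4 Local rate of convergence of a two-step truncated Newton's method

Near a nondegenerate minimizer, the inexact Newton method of Dembo, Eisenstat, and Steihaug [6] satisfies $\|g_{k+1}\|\le(\eta+o(1))\|g_k\|$, whatever the conditioning. We now determine what becomes of this rate when the partial Newton step of [4], Algorithm 4.1, is appended.

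**Algorithm 4.1 (Two-step truncated Newton's method)**

1. Choose $y_0$ and $\eta\in(0,1)$.
2. For $k=0,1,\ldots$, and while $\nu_k>0$, do
   - 2.1 Compute $\bar s_k$ by Algorithm 2.1 with $\Delta=\infty$ and $\xi_k=\eta\nu_k$. Put $\bar y_k=y_k+\bar s_k$.
   - 2.2 Set $y_{k+1}=\bar y_k-\big(0,\ \nabla^2_{uu}f(\bar y_k)^{-1}\nabla_uf(\bar y_k)\big)$.

The standard version uses $\nu_k=\|g_k\|$. The safeguarded version uses $\nu_0=\|g_0\|$ and (4).

**Theorem 4.1** *Let $\nabla f(y_*)=0$, let $\nabla^2f(y_*)$ be positive definite, and let $\nabla^2f$ be Lipschitz near $y_*$. Suppose that the inequality in (2) holds at $y_*$ with $\tau>0$, and put $\theta=\eta\sqrt{1+\tau^2}$.*

*(a) For $y_k$ near $y_*$, the standard version satisfies $\|g_{k+1}\|\le\theta\|g_k\|+O(\|g_k\|^2)$.*

*(b) For every $\theta'\in(\eta,1)$ with $\theta'\le\theta$, there are a strictly convex quadratic in five variables, of slope at most $\tau$, and starting points arbitrarily close to its minimizer, for which the standard version has $\|g_{k+1}\|=\theta'\|g_k\|>0$ for all $k$.*

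*(c) For any $\tau$ and any $y_0$ sufficiently near $y_*$, the safeguarded version either reaches $y_*$ or satisfies $\limsup_k\|y_k-y_*\|^{1/k}\le\eta$.*

**Proof:** Near $y_*$, the quantities $\|y-y_*\|$ and $\|\nabla f(y)\|$ are bounded by constant multiples of each other. Since $\|g_k+H_k\bar s_k\|\le\xi_k\le\|g_k\|$, we have $\bar s_k=O(\|g_k\|)$. Hence

$$\|\nabla f(\bar y_k)\|\le\eta\nu_k+O(\|g_k\|^2).\tag{15}$$

Let $\Pi$ be given by (9) with $H=\nabla^2f(y_*)$, so that $\|\Pi\|\le\sqrt{1+\tau^2}$. The second step has norm $O(\|\nabla f(\bar y_k)\|)$, and a Taylor expansion gives

$$g_{k+1}=\Pi\,\nabla f(\bar y_k)+O(\|\nabla f(\bar y_k)\|^2).\tag{16}$$

Part (a) follows from (15) and (16).

For (b), apply Proposition 3.3 with the slope $\sqrt{(\theta'/\eta)^2-1}\in(0,\tau]$. Take $f(y)=\frac12y^\top Hy$ and $y_0=tH^{-1}v_0$, with any $t>0$. On a quadratic, Step 2.2 is exact. Thus $g_k=t(\theta')^kv_{k\bmod2}$.

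For (c), put $B=2\sqrt{1+\tau^2}$. We show by induction that $y_k$ stays near $y_*$ and that $\|g_k\|\le B\nu_k$. If this holds at $k$ and $\nu_0$ is small, then (15) gives

$$\|\nabla f(\bar y_k)\|\le\eta\nu_k+O(\nu_k^2)\le\nu_k .$$

So $\nu_{k+1}=\min\{\|\nabla f(\bar y_k)\|,\|g_{k+1}\|\}$, and (16) gives $\|g_{k+1}\|\le B\nu_{k+1}$. Both $\bar y_k$ and $y_{k+1}$ lie within $O(\nu_0)$ of $y_*$, uniformly in $k$, which closes the induction. We have also shown that $\nu_{k+1}\le\eta\nu_k+O(\nu_k^2)$, and the claim follows. □

**Remark 4.1** The slope depends on how the variables are scaled. If $\nabla^2_{xx}f(y_*)=I$ and $\nabla^2_{uu}f(y_*)=I$, positive definiteness forces $\|\nabla^2_{xu}f(y_*)\|<1$. With this scaling, every $\eta\le1/\sqrt2$ lies below the threshold.

## 5 Applications

The cycle of Proposition 3.3 is finely tuned because it must work at the threshold itself. For the two applications of [4], we now give open conditions under which the first steps have length $O(\mu)$, where $\mu$ is the penalty parameter. As in [4], Section 6.3, we take zero multiplier estimates and unit scaling factors.

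The steps are short because conjugate gradients can stop before detecting small eigenvalues on which the gradient has little weight. Rebjock and Boumal [13] use this behavior to prove fast convergence to nonisolated minima. In our setting, the undetected directions are the ones along which progress is needed.

**Proposition 5.1** *Let $A$ be a matrix, and write $g_*=g'+g''$ with $g'\in\ker A$ and $g''\perp\ker A$. Suppose that $g''$ is a sum of at most $\ell$ eigenvectors of $A^\top A$, and that*

$$\sqrt\ell\,\|g'\|<\eta\|g''\|.\tag{17}$$

*Then there are a constant $C$ and a neighborhood $\mathcal N$ of $(A^\top A,g_*)$ with the following property. If $\mu>0$, $H$ is symmetric, and $(\mu H,g)\in\mathcal N$, then Algorithm 2.1 with $\xi=\eta\|g\|$ and any radius returns a step of norm at most $C\mu$. The same bound holds along the whole path leading to that step.*

**Proof:** Let $\ell'\le\ell$ be the number of distinct eigenvalues represented in $g''$. Run conjugate gradients without stopping tests on $(A^\top A,g_*)$. A nonzero polynomial of degree less than $\ell'$ cannot vanish at all these eigenvalues. So $\mathcal K_{\ell'}$ has dimension $\ell'$, the matrix is positive definite on it, and the first $\ell'$ iterations have positive curvature.

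If $g'=0$, then $r_{\ell'}=0$. Otherwise $r_i^\top g'=\|g'\|^2>0$ for every $i$, and $r_0,\ldots,r_{\ell'}$ form an orthogonal basis of $\mathcal K_{\ell'+1}$. This space contains $g'$. Parseval's identity for $g'$, followed by (17), gives

$$\sum_{i=1}^{\ell'}\frac1{\|r_i\|^2}=\frac1{\|g'\|^2}-\frac1{\|g_*\|^2}=\frac{\|g''\|^2}{\|g'\|^2\|g_*\|^2}>\frac{\ell}{\eta^2\|g_*\|^2}.$$

In both cases $\|r_j\|<\eta\|g_*\|$ for some $j\le\ell'$.

The first $j$ iterations depend continuously on the data. Throughout some neighborhood $\mathcal N$, they therefore have positive curvature, iterates of norm at most some $C$, and $\|r_j\|<\eta\|g\|$. Replacing $\mu H$ by $H$ multiplies the iterates by $\mu$ and leaves the residuals unchanged. Algorithm 2.1 stops on the polygonal path through these scaled iterates. □

Consider first the minimization of $\varphi(x)$ subject to $c(x)\ge0$, where $c:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$. The subproblem in the variables $x$ and $u\ge0$ has objective

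$$\Phi(x,u)=\varphi(x)+\frac1{2\mu}\|c(x)-u\|^2 .$$

Assume that $X=\{x:\varphi(x)\le\varphi(x_0)\}$ is compact and that $c>0$ on $X$, so the constraints are inactive. Start at $y_0=(x_0,c(x_0))$. For small $\mu$, every point with $\Phi\le\Phi(y_0)$ has $u>0$. We therefore drop the bounds and apply the algorithms of Section 2 to $\Phi$. The exact second step is the slack update $u=c(x)$.

**Theorem 5.1** *In this setting, let $\varphi$ and $c$ be three times continuously differentiable, and keep the radii below a fixed bound. Fix $0<\epsilon<\|\nabla\varphi(x_0)\|$, and suppose that*

$$\sigma:=\min_{\|v\|=1}\|J(x_0)v\|\ >\ \sqrt n/\eta .\tag{18}$$

*Then, as $\mu\to0$, the iteration counts $N(\epsilon)$ are as follows.*

| | general $c$ | affine $c$ |
|---|---|---|
| One-step algorithm | $O(\mu^{-1/2}\log(1/\mu))$ | $O(\log(1/\mu))$ |
| Algorithm 2.2 with the slack update | $\Theta(1/\mu)$ | $\Theta(1/\mu)$ |
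| Algorithm 2.3 with the slack update | $O(\mu^{-1/2})$ | $O(1)$ |

**Proof:** Let $D=\varphi(x_0)-\min\varphi$. Every iterate has $x_k\in X$ and $\|c(x_k)-u_k\|^2\le2\mu D$. So for $\mu\le1$, all $y_k$ and $\bar y_k$ lie in a fixed ball. On this ball we may take $L$, $G$, and $M$ to be $O(1/\mu)$. If $c$ is affine, we may take $M$ independent of $\mu$. We enlarge $M$ if necessary so that $\epsilon\le M\Delta_0^2$. Since $g_0$ does not depend on $\mu$, Theorem 3.1 gives all the upper bounds.

With the slack update, every iterate has the form $(x,c(x))$. At such a point

$$g=(\nabla\varphi(x),0),\qquad\mu H=A(x)^\top A(x)+\mu\operatorname{diag}(\nabla^2\varphi(x),0),\qquad A(x)=\begin{pmatrix}J(x)&-I\end{pmatrix}.$$

We check (17) for $A=A(x_0)$ and $g_*=g_0$, writing $J=J(x_0)$. The kernel of $A$ consists of the vectors $(v,Jv)$. Hence $\|g'\|\le\|g_0\|/\sqrt{1+\sigma^2}$, and so $\|g'\|\le\|g''\|/\sigma$. The space $\mathbb R^n\times\operatorname{range}J$ has dimension $2n$ and is invariant under $A^\top A$. It contains $g_0$ and the $n$-dimensional kernel. We may therefore take $\ell=n$, and (18) implies (17).

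By Proposition 5.1, there is a ball about $x_0$ of fixed radius $r>0$ in which $\|\bar s_k\|\le C\mu$ for all small $\mu$. Shrink it so that $\|\nabla\varphi\|>\epsilon$ there. The second step does not move $x$, so leaving the ball takes at least $r/(C\mu)$ iterations. □

Adding constraints can only increase $\sigma$. If $J(x_0)$ has full column rank, listing every constraint sufficiently many times is enough to produce (18).

Now consider the minimax problem $\min_x\max_{1\le i\le m}f_i(x)$. The subproblem has objective

$$\Phi(x,z,u)=z+\frac1{2\mu}\sum_{i=1}^m(z-f_i(x)-u_i)^2,\qquad u\ge0 .$$

The bounds matter here, so we specify how Algorithm 2.2 treats them. Slacks that vanish at $y_k$ are held fixed during the first step. Algorithm 2.1 is applied in the remaining variables, and it is stopped if its path meets a bound. The second step minimizes $\Phi$ over $z$ and $u\ge0$, as in [4].

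**Theorem 5.2** *Let the $f_i$ be twice continuously differentiable, and let $I$ be the set of indices attaining the maximum at $x_0$. Let $\zeta$ be the distance from the origin to the convex hull of $\{\nabla f_i(x_0):i\in I\}$, and suppose that*

$$\eta^2(\zeta^2-1)>m.\tag{19}$$

*Start the algorithm just described with $(z_0,u_0)$ optimal for $x_0$. There are positive constants $C_5,C_6$ such that, for all small $\mu$,*

$$\|x_k-x_0\|\le C_5k\mu\qquad\text{for all }k\le C_6/\mu .$$

**Proof:** At every iterate, $(z,u)$ is optimal for $x$. Put $\lambda_i=(f_i(x)+u_i-z)/\mu$. The optimality conditions are $\lambda\ge0$, $\sum_i\lambda_i=1$, and $\lambda_iu_i=0$. They imply that $f_j(x)\le z+\mu$ for all $j$, and that $f_i(x)\ge z$ whenever $\lambda_i>0$. For $x$ near $x_0$ and small $\mu$, the support of $\lambda$ is therefore contained in $I$.

Let $A(x)$ be the Jacobian of $(z-f_i(x)-u_i)_{i=1}^m$ in the free variables, and let $e_z$ be the coordinate vector of $z$. In these variables,

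$$g=e_z-A(x)^\top\lambda=\Big(\sum_i\lambda_i\nabla f_i(x),0,0\Big),$$

$$\mu H=A(x)^\top A(x)+\mu\operatorname{diag}\Big(\sum_i\lambda_i\nabla^2f_i(x),0,0\Big).$$

Fix a set of free slacks, and a probability vector $\lambda$ that is supported in $I$ and vanishes on that set. For $A=A(x_0)$ and $g_*=e_z-A^\top\lambda$, the vector $g'$ is the projection of $e_z$ onto $\ker A$. Hence $\|g'\|\le1$ and $\|g''\|^2\ge\zeta^2-1$. Since $A$ has $m$ rows, (19) gives (17) with $\ell=m$.

There are finitely many sets of free slacks, and for each the admissible $\lambda$ form a compact set. So finitely many neighborhoods from Proposition 5.1 cover all pairs $(\mu H,g)$ that arise when $\|x-x_0\|\le r$ and $\mu$ is small, for some $r>0$. In this ball $\|\bar s_k\|\le C_5\mu$. The result follows by induction, with $C_6=r/C_5$. □

At any nonstationary $x_0$, condition (19) holds once all the $f_i$ are multiplied by a sufficiently large constant. A change of units can thus bring a problem under Theorem 5.2. We claim no upper bounds for algorithms with bound constraints.

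## 6 A minimax test problem

The problem MAKELA3 has $f_i(x)=x_i^2$ for $i=1,\ldots,20$, and its starting point has $|x_i|=i$. The initial behavior of the algorithm in Theorem 5.2 can be computed directly, without assuming (19).

Put $t=|x_{20}|$. While $t^2-\mu>19^2$, the second step gives $z=t^2-\mu$, and only the last slack vanishes. The gradient in the free variables has the single nonzero entry $2x_{20}$. The corresponding column of the Hessian has diagonal entry $2+4t^2/\mu$, the entry $-2x_{20}/\mu$ in the row of $z$, and zeros elsewhere.

The first conjugate-gradient iteration therefore changes $x_{20}$ by $-\mu x_{20}/(\mu+2t^2)$. It leaves a residual of norm $2t^2/(\mu+2t^2)<1$. Since $\|g\|>38$, Algorithm 2.1 stops there for every $\eta\ge1/38$, or earlier at the trust-region boundary. Each outer iteration thus reduces $t^2$ by less than $\mu$ and leaves the other $x_i$ unchanged.

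With the default value $\mu=0.1$ used in [4], the maximum of the $f_i$ starts at $400$ and still exceeds $361$ after $390$ iterations. The entire one-step run reported in [4], Table 8, takes $66$ iterations.

This calculation is consistent with the reported failure and with the two remedies tried in [4]. A tighter tolerance prevents the early exit, and a larger $\mu$ lengthens the short steps. It does not reproduce that experiment: the LANCELOT code used there differs from our algorithm in several respects, including its treatment of bounds, and we have run no numerical tests.

## 7 Concluding remarks

With truncated conjugate gradients, an exact second step can worsen both the complexity exponent and the local rate, even though it never increases the objective. On the class $\mathcal F$, the exponent is preserved if and only if $\eta\sqrt{1+\tau^2}<1$. The critical slope is $\sqrt3$ for $\eta=1/2$ and $\sqrt{99}$ for $\eta=1/10$. The safeguard (4) restores the exponent and the local rate without knowledge of $\tau$.

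The bounds count outer iterations, which is the relevant cost when function evaluations are expensive. Each iteration uses between $1$ and $p$ Hessian-vector products, so in fixed dimension the same orders hold for the inner work. The constants in Theorem 3.1 do depend on $p$. Tolerances that tend to zero, preconditioners that change between iterations, and quasi-Newton models are not covered by the analysis.
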